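\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cMd}{\mathcal{M}_{\downarrow}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Tail dependence in matrix Mittag--Leffler distributions]{Tail dependence in multivariate matrix Mittag--Leffler distributions of finite order}
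\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider random vectors whose non-negative linear combinations all have generalized matrix Mittag--Leffler distributions with a bounded number of phases. For marginal tail indices $0<\alpha\le\beta<1$, we show that two components of such a vector can be tail dependent if and only if $\beta/\alpha$ is an integer. For every integer ratio $\beta/\alpha\ge2$ we determine the closure of the set of attainable bivariate exponent measures. It is described by one monotonicity condition, and vectors with ordinary Mittag--Leffler marginals already generate it. For $0<1/\alpha-1/\beta<1$ and vectors that have an exponent measure, the obstruction persists when the Mittag--Leffler sojourn times are replaced by rescaled copies of finitely many other laws, each with a finite mean or a regularly varying tail of index in $(0,1)$.
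\end{abstract}

\maketitle

\section{Introduction}

A multivariate risk model is particularly convenient if the distribution of every portfolio of its components is again of a known and tractable kind. For light tails, the reward construction of \citet{Kul} achieves this: all non-negative linear combinations are of phase type, and the number of phases does not depend on the portfolio weights; see also \citet{BN}. For heavy tails one would like two further features. The components should be allowed to have different tail indices, and they should be able to take extreme values together.

\citet{ABB21} proposed a framework for this problem, building on the matrix Mittag--Leffler (MML) distributions of \citet{ABB20a}. They introduced generalized MML (GMML) distributions, in which each phase carries its own index, and called a vector GMML \emph{in the wide sense} if all its non-negative linear combinations are GMML. The vectors they constructed have arbitrary indices in $(0,1)$, but are tail independent, and they left the tail-dependent case as a problem for further research. The fractional phase-type class of \citet{ABB20b} allows tail dependence, but has a single index. Different indices are obtained there by power transforms, which in general destroy the closure under linear combinations. Further heavy-tailed matrix models can be found in \citet{BY} and \citet{Bla}. That a class defined through linear combinations can exceed its reward-based subclass was recently shown, for light tails, by \citet{Per}. To our knowledge, it has remained open whether the wide-sense GMML class contains any tail-dependent pair with different indices.

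In this paper we answer this question for vectors of \emph{finite order}, that is, when one bound on the number of phases serves for all portfolios. The answer turns out to be arithmetic. For indices $0<\alpha\le\beta<1$, tail dependence is possible if and only if $\beta$ is an integer multiple of $\alpha$. The reason is visible in the portfolio $wX_1+X_2$ with a small weight $w$ on the heavier risk. At moderately high levels, its phases of index $\beta$ must account for the entire tail of $X_2$. At much higher levels, tail dependence hides a part of that tail behind $X_1$. This leaves a term $u^\beta$ in the Laplace transform whose sign is opposite to that produced by a phase of index $\beta$. With boundedly many phases, such a term can only arise as a power of $u^\alpha$.

For $\beta=k\alpha<1$ with an integer $k\ge2$, we also determine which forms of tail dependence occur. An exponent measure $\mu$ is a limit of exponent measures of finite-order vectors if and only if $\mu(x_2\le t<x_1+x_2)$ is non-increasing in $t$. As a consequence, the supremum of the corresponding tail dependence coefficients is smaller than one, is at least $3/4$ for $k=2$, and is of order $(\log k)/k$ for large $k$. The vectors that we construct are operator geometric stable in the sense of \citet{KMPS}. The difficulty lies in choosing their L\'evy measure so that each portfolio is \emph{exactly} GMML. Finally, we ask whether other sojourn distributions would do better. Under a regular variation assumption on them, and for vectors with an exponent measure, the arithmetic condition is replaced by the condition $1/\alpha-1/\beta\ge1$.

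Section \ref{sec:prelim} collects the background on GMML distributions and exponent measures. Section \ref{sec:non} treats non-integer ratios of the indices, and Section \ref{sec:int} treats integer ratios. Section \ref{sec:ex} contains an explicit example with two phases, the bounds on the tail dependence coefficient and the result for other sojourn distributions. Section \ref{sec:concl} lists what remains open.

\section{Generalized matrix Mittag--Leffler distributions and their tails}\label{sec:prelim}

\subsection{Notation}
Vectors and matrices are set in bold, $\vect e$ is a vector of ones, $|\vect w|=\sum_i|w_i|$, and $\mat\Delta(\cdot)$ is the diagonal matrix with the listed entries. We write $\Gamma_\eta=\Gamma(1-\eta)$ and $\alpha\N=\{\alpha,2\alpha,\dots\}$. The relation $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Complex values of $u$ are taken on the Riemann surface of the logarithm, so that $|\arg u|$ may exceed $\pi$. For Bernstein functions we refer to \citet{SSV}.

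\subsection{Univariate distributions}
Consider a Markov jump process with $p$ transient phases, a possibly defective initial distribution $\vect\pi\ne\vect0$, sub-intensity matrix $\mat T$ and exit vector $\vect t=-\mat T\vect e$. Let $W_i$ be the total time it spends in phase $i$. A random variable $Y\ge0$ is GMML with $p$ phases and indices $\gamma_1,\dots,\gamma_p\in(0,1]$ if
\begin{equation}\label{eq:gmml}
\E e^{-uY}=1-\vect\pi\vect e+\vect\pi\bigl(\mat\Delta(u^{\gamma_1},\dots,u^{\gamma_p})-\mat T\bigr)^{-1}\vect t=\E\exp\Bigl(-\sum_iu^{\gamma_i}W_i\Bigr).
\end{equation}
Equivalently, $Y$ is the absorption time of a semi-Markov process whose sojourn time in phase $i$ is a rescaled Mittag--Leffler variable of index $\gamma_i$. The Mittag--Leffler law of index $\eta$ has Laplace transform
\[
\zeta_\eta(u)=\frac1{1+u^\eta}.
\]
If all indices agree, then $Y$ is MML. The GMML class is closed under scaling, convolution and finite mixtures. We always delete phases that are never visited, and call $\alpha=\min_i\gamma_i$ the \emph{index of $Y$}. Then $1-\E e^{-uY}\sim Cu^\alpha$ as $u\downarrow0$, with $C>0$. If $\alpha<1$, Karamata's Tauberian theorem gives $\Prob(Y>x)\sim Cx^{-\alpha}/\Gamma_\alpha$. If $\alpha=1$, then $Y$ is of phase type.

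We shall call a function of the form
\begin{equation}\label{eq:phaseexp}
J(u)=\sum_{i=1}^pb_iu^{\gamma_i}+\int_{\R_+^p}\Bigl(1-\exp\Bigl(-\sum_iu^{\gamma_i}w_i\Bigr)\Bigr)\nu(\dd\vect w)
\end{equation}
a \emph{phase exponent} if $\gamma_i\in(0,1]$, $b_i\ge0$, and $\nu$ is a finite measure with an exponential moment. An example is $1-\E e^{-uY}$. A phase exponent is a Bernstein function. Expanding the exponential shows that, for small $|u|$, it is a convergent series of powers of $u$, whose exponents are sums of indices.

\begin{lemma}\label{lem:sign}
Let $\alpha,\beta>0$ with $\beta\notin\alpha\N$. Suppose that every exponent below $\beta$ that occurs in the series of \eqref{eq:phaseexp} belongs to $\alpha\N$. Then the coefficient of $u^\beta$ equals
\[
\sum_{i:\,\gamma_i=\beta}m_i\ \ge0,\qquad\text{where } m_i=b_i+\int w_i\,\nu(\dd\vect w).
\]
\end{lemma}

\begin{proof}
Coordinates with $m_i=0$ may be discarded. If all remaining indices lie in $\alpha\N$, both quantities vanish. Otherwise, let $\eta$ be the smallest index outside $\alpha\N$. A sum of indices that lies outside $\alpha\N$ is at least $\eta$, with equality only if it has a single term. Hence $\eta$ is the smallest exponent outside $\alpha\N$, and its coefficient is $\sum_{\gamma_i=\eta}m_i>0$. By assumption $\eta\ge\beta$, and the claim follows both for $\eta=\beta$ and for $\eta>\beta$.
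\end{proof}

\subsection{Multivariate distributions}

\begin{definition}
A random vector $\vect X$ is GMML \emph{in the wide sense} if $\langle\vect w,\vect X\rangle$ is GMML for all non-zero $\vect w\ge\vect0$ \citep[Definition 2]{ABB21}. It is of \emph{finite order} if these variables have representations with a bounded number of phases. It is of \emph{finite type} if, in addition, the indices in these representations belong to one finite set.
\end{definition}

\begin{remark}
The vectors of \citet{ABB21} are of finite type when no phase earns rewards for two components with different indices. Some such restriction is needed in their Theorem 5. Indeed, a single phase with rewards for both components gives $X_1+X_2$ the transform $1/(1+u^\alpha+u^\beta)=u^{-\beta}-u^{\alpha-2\beta}+\cdots$, as $u\to\infty$. In a GMML representation all indices would be at least $\alpha$. Summing over the paths of the jump chain then shows that the powers $u^{-\eta}$ with $\eta<\beta+\alpha$ would have non-negative coefficients. This fails for $\alpha<\beta<2\alpha$. We make no use of that theorem.
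\end{remark}

For a pair $(X_1,X_2)$, let $q_i(n)$ be the $(1-1/n)$-quantile of $X_i$, where $n>1$ is real, and put
\[
\lambda(n)=n\,\Prob\bigl(X_1>q_1(n),\,X_2>q_2(n)\bigr).
\]
The pair is \emph{tail dependent} if $\lambda(n)$ has a positive limit as $n\to\infty$, and \emph{tail independent} if $\lambda(n)\to0$. We write $F_i(u)=1-\E e^{-uX_i}$ and $F(u_1,u_2)=1-\E e^{-u_1X_1-u_2X_2}$. Then
\begin{equation}\label{eq:D}
D(u_1,u_2):=F_1(u_1)+F_2(u_2)-F(u_1,u_2)=\E\bigl[(1-e^{-u_1X_1})(1-e^{-u_2X_2})\bigr]
\end{equation}
lies between $0$ and $\min(F_1(u_1),F_2(u_2))$.

\subsection{Exponent measures}\label{sec:exp}
Let $0<\alpha<\beta<1$, and put
\[
k=\frac\beta\alpha,\qquad \xi=\frac1\alpha-\frac1\beta=\frac{k-1}\beta,\qquad \gamma_*=\alpha+1-\frac1k\in(\beta,1).
\]
A pair with marginal indices $\alpha$ and $\beta$ will be scaled so that $\Prob(X_1>x)\sim x^{-\alpha}$ and $\Prob(X_2>x)\sim x^{-\beta}$. Thus $F_1(u)\sim\Gamma_\alpha u^\alpha$ and $F_2(u)\sim\Gamma_\beta u^\beta$ as $u\downarrow0$.

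Let $\cM$ be the set of measures $\mu$ on $\R_+^2\setminus\{\vect0\}$ with $\mu(x_1>t)=t^{-\alpha}$, $\mu(x_2>t)=t^{-\beta}$ and $\mu(\mat\Delta(r^{1/\alpha},r^{1/\beta})\,\cdot)=\mu(\cdot)/r$ for all $t,r>0$. We equip $\cM$ with weak convergence on sets bounded away from the origin. Then $\cM$ is compact, and convergence is equivalent to pointwise convergence of the tail copulas $\Lambda_\mu(y_1,y_2)=\mu(x_1>y_1^{-1/\alpha},\,x_2>y_2^{-1/\beta})$. The pair has \emph{exponent measure} $\mu\in\cM$ if
\[
n\,\Prob\bigl((n^{-1/\alpha}X_1,n^{-1/\beta}X_2)\in\cdot\bigr)\to\mu
\]
in the same sense, and then $\lambda(n)\to\lambda_\mu:=\Lambda_\mu(1,1)$. See \citet[Chapter 6]{Res} for this background. Put
\[
\psi_\mu(\vect u)=\int\bigl(1-e^{-\langle\vect u,\vect x\rangle}\bigr)\mu(\dd\vect x),\qquad \psi_n(u)=nF(n^{-1/\alpha}u,\,n^{-1/\beta}u).
\]
If the pair has exponent measure $\mu$, then $\psi_n(u)\to\psi_\mu(u,u)$. This follows from \eqref{eq:D}, since after rescaling the region $|\vect x|\le\varepsilon$ contributes at most $u\varepsilon\,nF_1(n^{-1/\alpha}u)=O(\varepsilon)$ to $nD$.

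Let $\mu_c$ be the image of $r^{-2}\dd r$ under $r\mapsto c\,(r^{1/\alpha},r^{1/\beta})$. These curves partition the open quadrant. By homogeneity, the restriction of $\mu\in\cM$ to the open quadrant is $\int\mu_c\,\rho(\dd c)$ for a measure $\rho$ on $(0,\infty)$. With $\hat\rho(s)=\int c^s\rho(\dd c)$, this identifies $\cM$ with the set of all $\rho$ such that $\hat\rho(\alpha)\le1$ and $\hat\rho(\beta)\le1$. The remaining mass lies on the axes, and $a=1-\hat\rho(\alpha)$ is the weight of the first axis. Moreover,
\begin{equation}\label{eq:Lambda}
\Lambda_\mu(y_1,y_2)=\int\min(c^\alpha y_1,c^\beta y_2)\,\rho(\dd c).
\end{equation}

Our results are expressed through the function
\[
N_\mu(t)=\mu(x_2\le t<x_1+x_2)=at^{-\alpha}+\int N(t/c)\,\rho(\dd c),
\]
where $N(t)=\mu_1(x_2\le t<x_1+x_2)$. The set in this definition has a $\mu$-null boundary, so that
\[
\cMd=\{\mu\in\cM:\ N_\mu\text{ is non-increasing}\}
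\]
is closed. By Fubini's theorem,
\begin{equation}\label{eq:psidiag}
\psi_\mu(u,u)-\Gamma_\beta u^\beta=u\int_0^\infty e^{-ut}N_\mu(t)\dd t=a\Gamma_\alpha u^\alpha+J_\rho(u),
\end{equation}
where
\[
J_\rho(u)=\int j(cu)\,\rho(\dd c),\qquad j(u)=u\int_0^\infty e^{-ut}N(t)\dd t.
\]

The substitution $q=r^\xi$ gives $t=q^{1/(k-1)}(1+q)$ and
\begin{equation}\label{eq:N}
N(t)=t^{-\beta}\bigl((1+q)^\beta-1\bigr),\qquad \ell(t):=-tN'(t)=\beta t^{-\beta}\Bigl(\frac{(1+q)^{1+\beta}}{1+kq}-1\Bigr).
\end{equation}
Consequently,
\begin{align}
N(t)&\sim\beta t^{\beta(\xi-1)},\qquad \ell(t)=O(t^{\beta(\xi-1)}),&&t\downarrow0,\label{eq:small}\\
\ell(t)&=\alpha t^{-\alpha}-\beta t^{-\beta}+O(t^{-\gamma_*}),&&t\to\infty.\label{eq:large}
\end{align}
Since $\beta(1-\xi)<\alpha$, we have $|\ell(t)|\lesssim t^{-\alpha}$ on $(0,\infty)$. Hence $N_\mu$ is continuously differentiable, and $\mu\in\cMd$ if and only if
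\begin{equation}\label{eq:lmu}
\ell_\mu(t):=-tN_\mu'(t)=a\alpha t^{-\alpha}+\int\ell(t/c)\,\rho(\dd c)\ge0,\qquad t>0.
\end{equation}

\section{Indices with a non-integer ratio}\label{sec:non}

We first describe the limits of rescaled GMML transforms with a bounded number of phases. The compactification below is the one familiar from the L\'evy--Khintchine formula. The bound on the number of phases is what makes the limiting measure finite.

\begin{lemma}\label{lem:limit}
Let $\nu_n$ be finite measures on $\R_+^p$ and $\Psi_n(\vect z)=\int(1-e^{-\langle\vect z,\vect w\rangle})\nu_n(\dd\vect w)$. Suppose that $\Psi_n(\vect e)$ is bounded and that each $s\mapsto\Psi_n(s\vect e)$ is a quotient of polynomials of degree at most $p$. Then a subsequence converges locally uniformly on $(0,\infty)^p$ to
\[
\Psi(\vect z)=b_0+\sum_{i=1}^pb_iz_i+\int(1-e^{-\langle\vect z,\vect w\rangle})\nu(\dd\vect w),
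\]
where $b_0,\dots,b_p\ge0$ and $\nu$ is finite with an exponential moment. Along this subsequence, $b_i\le\liminf\int w_i\,\nu_n(\dd\vect w)$ for $i\ge1$.
\end{lemma}

\begin{proof}
Write $\vect w=r\vect y$ with $r=|\vect w|$. The measures $(1-e^{-r})\nu_n(\dd\vect w)$ have bounded mass on the compact product of $[0,\infty]$ and the unit simplex, so a subsequence converges weakly. The kernel $(1-e^{-r\langle\vect z,\vect y\rangle})/(1-e^{-r})$ extends continuously to this product, jointly with $\vect z$. This gives the convergence and the form of $\Psi$, with $b_0$ coming from $r=\infty$ and the linear term from $r=0$.

Write $\Psi_n(s\vect e)=P_n(s)/Q_n(s)$, with the coefficient vector of $(P_n,Q_n)$ of unit length. A limit point $(P,Q)$ satisfies $Q(s)\Psi(s\vect e)=P(s)$, which forces $Q\ne0$. Thus $g(s)=\int(1-e^{-s|\vect w|})\nu(\dd\vect w)$ is rational. Being $o(s)$ at infinity, it is bounded there, so $\nu$ is finite. As $g(0+)=0$, it is analytic at zero. The Laplace transform of a positive measure is singular at its abscissa of convergence \citep[Chapter II, \S5]{Wid}, so $\nu$ has an exponential moment.

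Finally, let $\vect e_i$ be the $i$th unit vector. Then $\Psi_n(\vect e+s\vect e_i)\le\Psi_n(\vect e)+s\int w_i\,\nu_n(\dd\vect w)$. Let $n\to\infty$, divide by $s$, and let $s\to\infty$.
\end{proof}

\begin{lemma}\label{lem:critical}
Let $(X_1,X_2)$ be GMML in the wide sense with marginal indices $\alpha<\beta<1$. Suppose that $wX_1+X_2$ has a bounded number of phases along a sequence $w\downarrow0$, and put $n=w^{-1/\xi}$. Then, along a subsequence,
\[
\psi_n(u)\to\Gamma_\beta u^\beta+J(u),\qquad u>0,
\]
for a phase exponent $J$.
\end{lemma}

\begin{proof}
The variable $Y_n=n^{-1/\alpha}X_1+n^{-1/\beta}X_2$ is a multiple of $wX_1+X_2$, and $\psi_n(u)=n(1-\E e^{-uY_n})$. All indices of $Y_n$ are at least $\alpha$, because $\psi_n(u)=O(u^\alpha)$ at zero. We may assume that the number $p$ of phases is constant and that the indices converge to $\gamma_1,\dots,\gamma_p\in[\alpha,1]$.

Let $\nu_n$ be $n$ times the law of the vector $\vect W$ in \eqref{eq:gmml} for $Y_n$. Lemma \ref{lem:limit} applies, since $\Psi_n(\vect e)=\psi_n(1)$ is bounded and $|\vect W|$ is of phase type with $p$ phases. Hence $\psi_n(u)\to\psi(u):=\Psi(u^{\gamma_1},\dots,u^{\gamma_p})$ along a subsequence. By \eqref{eq:D},
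\[
\Gamma_\beta u^\beta\le\psi(u)\le\Gamma_\alpha u^\alpha+\Gamma_\beta u^\beta.
\]
Letting $u\downarrow0$ gives $b_0=0$. Letting $u\to\infty$, and using that $\nu$ is finite, gives
\begin{equation}\label{eq:drift}
\sum_{i:\,\gamma_i=\beta}b_i=\Gamma_\beta.
\end{equation}
Removing these terms from $\psi$ leaves a phase exponent.
\end{proof}

\begin{theorem}\label{th:non}
Let $(X_1,X_2)$ be GMML in the wide sense with marginal indices $\alpha<\beta<1$, and suppose that $\beta/\alpha$ is not an integer.

{\rm(i)} If $\liminf_n\lambda(n)>0$, then the minimal number of phases of $wX_1+X_2$ tends to infinity as $w\downarrow0$. In particular, a vector of finite order is not tail dependent.

{\rm(ii)} If the vector is of finite type and $X_1$ is MML, then $\lambda(n)\to0$.
\end{theorem}

\begin{proof}
(i) Suppose that the number of phases stays bounded along some sequence $w\downarrow0$, and take $J$ from Lemma \ref{lem:critical}. By \eqref{eq:D},
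\[
\Gamma_\alpha u^\alpha-J(u)=\lim_n nD(n^{-1/\alpha}u,\,n^{-1/\beta}u)\le\Gamma_\beta u^\beta.
\]
For $u\le1$ put $m=nu^{-\beta}$. Then $n^{-1/\beta}u\,q_2(m)\to1$ and $n^{-1/\alpha}u\,q_1(m)\to u^{1-k}\ge1$. Restricting the expectation in \eqref{eq:D} to $\{X_1>q_1(m),X_2>q_2(m)\}$, we get
\[
\Gamma_\alpha u^\alpha-J(u)\ge(1-e^{-1})^2\,u^\beta\liminf_{m\to\infty}\lambda(m).
\]
The series of $J$ therefore begins with $\Gamma_\alpha u^\alpha-Cu^\beta$ for some $C>0$. This contradicts Lemma \ref{lem:sign}.

(ii) For fixed $w>0$, the function $D(wu,u)$ has a convergent series near zero and is $O(u^\beta)$. Hence $d(w)=\lim_{u\downarrow0}u^{-\beta}D(wu,u)$ exists. Taking $u=m^{-1/\beta}$ and restricting the expectation as above gives
\begin{equation}\label{eq:dw}
d(w)\ge(1-e^{-1})^2\limsup_{m\to\infty}\lambda(m)\qquad\text{for every }w>0.
\end{equation}
With $n=w^{-1/\xi}$ fixed, we have
\[
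\psi_n(u)=nF_1(n^{-1/\alpha}u)+(\Gamma_\beta-d(w))u^\beta+o(u^\beta),\qquad u\downarrow0.
\]
The series of $F_1$ only has exponents in $\alpha\N$. By Lemma \ref{lem:sign}, the means $\int w_i\,\nu_n(\dd\vect w)$ of the phases of $Y_n$ with index $\beta$ add up to $\Gamma_\beta-d(w)$. As the vector is of finite type, the indices can be taken constant along the subsequence in Lemma \ref{lem:critical}. Now \eqref{eq:drift} and the last statement of Lemma \ref{lem:limit} give $\Gamma_\beta\le\liminf(\Gamma_\beta-d(w))$. Thus $d(w)\to0$ along the subsequence, and \eqref{eq:dw} finishes the proof.
\end{proof}

For completeness we treat the case of one heavy and one light tail, where no assumption on the order or on the ratio is needed.

\begin{theorem}\label{th:light}
A wide-sense GMML pair with marginal indices $\alpha<1$ and $1$ is tail independent.
\end{theorem}

\begin{proof}
Since $X_2$ has all moments, H\"older's inequality gives
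\[
D(u,u)\le u\,\E[X_2(1-e^{-uX_1})]=O(u^{1+\alpha-\varepsilon})
\]
for every $\varepsilon>0$. As $D(u,u)$ is a convergent series of powers, it is in fact $O(u^{1+\alpha})$. Take $u=1/q_1(n)$, so that $u^\alpha\asymp1/n$ and $uq_2(n)\to0$. Then \eqref{eq:D} gives $uq_2(n)\lambda(n)/n\lesssim D(u,u)\lesssim u/n$. Hence $\lambda(n)\lesssim1/q_2(n)\to0$.
\end{proof}

\section{Indices with an integer ratio}\label{sec:int}

For $\alpha=\beta<1$ there is no obstruction. If $\psi$ is the Laplace exponent of any $\alpha$-stable law on $\R_+^2$ with non-degenerate marginals and no drift, then all projections of the geometric stable law with transform $1/(1+\psi)$ are Mittag--Leffler. We now turn to different indices.

\subsection{A feedback construction}
The two lemmas of this subsection do not require $k$ to be an integer. The first reduces the problem for all portfolios to a problem for one univariate law.

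\begin{lemma}\label{lem:feedback}
Let $\mu\in\cMd$ satisfy $a=0$ and $\kappa:=N_\mu(0+)<\infty$. Let $G$ be the Laplace transform of the law with tail $N_\mu/\kappa$, so that $J_\rho=\kappa(1-G)$. Then $1/(1+\psi_\mu)$ is the Laplace transform of a vector $\vect X$ with Mittag--Leffler marginals and exponent measure $\mu$. For $w_1,w_2>0$, the variable $\langle\vect w,\vect X\rangle$ is the absorption time of a two-state semi-Markov process whose sojourn transforms are rescalings of $\zeta_\beta$ and $G$. If $G$ is GMML with $p$ phases, then $\vect X$ is of finite type, with at most $p+1$ phases.
\end{lemma}

\begin{proof}
Let $\vect X$ be the driftless subordinator with L\'evy measure $\mu$, evaluated at an independent standard exponential time. Its transform is $1/(1+\psi_\mu)$, and its marginals are Mittag--Leffler. By homogeneity,
\[
nF(n^{-1/\alpha}u_1,n^{-1/\beta}u_2)=\frac{\psi_\mu(\vect u)}{1+\psi_\mu(\vect u)/n}\to\psi_\mu(\vect u).
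\]
By the continuity theorem for infinitely divisible laws \citep[Theorem 8.7]{Sato}, the exponent measure is $\mu$.

Every $\vect w>\vect0$ has the form $c\,(n^{-1/\alpha},n^{-1/\beta})$ with $c,n>0$. By \eqref{eq:psidiag},
\[
\E e^{-u\langle\vect w,\vect X\rangle}=\frac1{1+\Gamma_\beta(w_2u)^\beta+\frac\kappa n(1-G(cu))}=\frac{(1-h)f(u)}{1-hf(u)G(cu)},
\]
where $h=\kappa/(n+\kappa)$ and $f(u)=1/(1+(1-h)\Gamma_\beta(w_2u)^\beta)$. This describes a process that starts with a sojourn of transform $f$ and is then absorbed with probability $1-h$. Otherwise it has a sojourn of transform $G(c\,\cdot)$ and starts afresh. If $G$ is GMML, we replace the second state by its $p$ phases.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $\xi>1$. Call $\mu\in\cMd$ \emph{regular} if $\rho$ has bounded support and
\[
a=0,\quad\hat\rho(\beta)<1,\quad\hat\rho(\alpha/2)<\infty,\quad N_\mu(0+)<\infty,\quad\ell_\mu(t)\gtrsim\min(t^\alpha,t^{-\alpha}).
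\]
The regular measures are dense in $\cMd$.
\end{lemma}

\begin{proof}
Let $\rho$ belong to $\mu\in\cMd$ and fix $\eta\in(0,1)$. Let $\rho_1$ be the restriction of $(1-\eta)\rho$ to a compact interval $I\subset(0,\infty)$, and put $a_1=1-\hat\rho_1(\alpha)\ge\eta$. By \eqref{eq:lmu} and $|\ell(t)|\lesssim t^{-\alpha}$, for sufficiently large $I$,
\begin{equation}\label{eq:room}
a_1\alpha t^{-\alpha}+\int\ell(t/c)\rho_1(\dd c)\ge\Bigl(\eta\alpha-C\int_{I^c}c^\alpha\rho(\dd c)\Bigr)t^{-\alpha}\ge\frac{\eta\alpha}2t^{-\alpha}.
\end{equation}

Next we move the mass on the first axis into the open quadrant. Let $\delta=\min(\alpha,\beta(\xi-1))$ and
\[
\rho^\varepsilon(\dd c)=C_0\,\varepsilon^{-\alpha}\bigl(1-(c/\varepsilon)^\delta\bigr)_+\frac{\dd c}c,
\]
with $C_0$ chosen so that the $\alpha$-moment is one. Differentiating $\int N(t/c)\rho^\varepsilon(\dd c)$ shows that $\rho^\varepsilon$ contributes $\varepsilon^{-\alpha}g(t/\varepsilon)$ to \eqref{eq:lmu}, where
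\[
g(t)=C_0\,\delta\,t^\delta\int_t^\infty N(x)x^{-\delta}\frac{\dd x}x.
\]
We have $g(t)\sim\alpha t^{-\alpha}$ at infinity, $g(t)\gtrsim t^\delta$ on bounded intervals, and $\int_0^1g(t)\dd t/t<\infty$ by \eqref{eq:small}. Choose $t_1$ such that $g(t)\ge(1-\eta/4)\alpha t^{-\alpha}$ for $t\ge t_1$.

The measure $\rho_1+a_1\rho^\varepsilon$ has $\alpha$-moment one and $\beta$-moment at most $1-\eta+\varepsilon^{\beta-\alpha}$. For small $\varepsilon$ it thus defines some $\mu'\in\cM$. For $t\ge\varepsilon t_1$, \eqref{eq:room} gives $\ell_{\mu'}(t)\ge\eta\alpha t^{-\alpha}/4$. For $t\le\varepsilon t_1\le1$, \eqref{eq:small} gives $\ell_{\mu'}(t)\ge(C_1\varepsilon^{-\alpha-\delta}-C_2)t^\delta$, with positive constants independent of $\varepsilon$. So $\mu'$ is regular for small $\varepsilon$. By \eqref{eq:Lambda}, it tends to $\mu$ as first $\varepsilon\downarrow0$, then $I\uparrow(0,\infty)$, and then $\eta\downarrow0$.
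\end{proof}

It remains to perturb a regular $\rho$ so that the law $G$ in Lemma \ref{lem:feedback} becomes exactly GMML. Weak denseness of the GMML class is not enough for this, because recovering $\rho$ from $J_\rho$ is an ill-posed deconvolution and the result has to be non-negative. We need to control the expansion at zero, as well as the poles in a large sector.

\subsection{A cone of transforms}\label{sec:cone}
For the rest of this section, $k\ge2$ is an integer, so that $\xi>1$. Put $v=u^\alpha$ and
\[
\theta=\frac{(k+1)\pi}{2(k-1)}.
\]
Fix $\beta<\gamma<\gamma'<\min(\beta+\alpha,\gamma_*)$, with $\gamma<2/3$ if $\beta<2/3$.

Let $\cV$ be the space of continuous real functions $J$ on $(0,\infty)$ that have a finite limit $J(\infty)$ and an expansion
\[
J(u)=A_1u^\alpha+A_2u^\beta+e(J)u^\gamma+o(u^\gamma),\qquad u\downarrow0.
\]
It is a Banach space under the norm
\[
\|J\|=\sup_u|J(u)|+|A_1|+|A_2|+\sup_uu^{-\gamma}|J(u)-A_1u^\alpha-A_2u^\beta|.
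\]
The map $c\mapsto J(c\,\cdot)$ is continuous into $\cV$, and $\|J(c\,\cdot)\|\le\max(1,c^\gamma)\|J\|$.

Let $\cC$ be the set of all $J\in\cV$ of the form $\kappa(1-G)$, where $\kappa\ge0$ and $G$ is a GMML transform without poles in the sector $|\arg u|\le\theta$. This is a convex cone which is invariant under scaling of $u$. Its closure in $\cV$ therefore satisfies
\begin{equation}\label{eq:mix}
\int J(c\,\cdot)\,m(\dd c)\in\overline\cC\qquad\text{if }J\in\overline\cC,\ m\ge0,\ \int\max(1,c^\gamma)\,m(\dd c)<\infty.
\end{equation}

\begin{lemma}\label{lem:products}
Let $G$ be a finite product of factors $\zeta_\eta(cu)$, with $c>0$ and $\eta\in\{\alpha,2\alpha,\dots,k\alpha\}\cup[\gamma,1)$. If $1-G\in\cV$, then $1-G\in\overline\cC$.
\end{lemma}

\begin{proof}
The poles of $\zeta_\eta$ are simple, and their arguments are the odd multiples of $\pi/\eta>\pi$. For $k\ge3$ we have $\theta\le\pi$, so there is nothing to prove.

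Let $k=2$, so that $\theta=3\pi/2$. Let $\cP$ be the set of GMML transforms with indices in $\{\alpha,2\alpha\}\cup[\gamma,1)$ and no poles in the sector. It is closed under products, finite mixtures and scaling. Since $\gamma<3\alpha$, it is contained in $\R\oplus\cV$, and multiplication is continuous in that space. It therefore suffices to show that $\zeta_\eta\in\overline\cP$. This is clear for $\eta<2/3$, so let $\eta\ge2/3$. Call an angle $\varphi\in(0,\theta]$ \emph{good} if some member of $\cP$ has modulus greater than one at a point with argument $\varphi$.

\emph{If $\pi/\eta$ is good, then $\zeta_\eta\in\overline\cP$.} After scaling, there is $B\in\cP$ such that $z=B(e^{\ii\pi/\eta})$ satisfies $|z|>1$. Multiplying by $\zeta_\alpha(\varepsilon u)$ with small $\varepsilon$ if necessary, we may assume that $z$ is not real. Then finitely many powers $1,z,\dots,z^{m_0}$ span $\mathbb C$ with non-negative coefficients. For each $m$ we can thus write $-z^{-m}=\sum_{i=0}^{m_0}h_iz^i$ with $0\le h_i\le C|z|^{-m}$. The transform
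\[
K_m=\frac{1+\sum_ih_iB^{m+i}}{1+\sum_ih_i}\in\cP
\]
vanishes at $e^{\pm\ii\pi/\eta}$, so $\zeta_\eta K_m\in\cP$. The occupation times of $B^m$ are those of $m$ independent copies of the process behind $B$. Taylor's formula to second order in \eqref{eq:gmml}, together with $\gamma<3\alpha$, gives $\|1-B^m\|=O(m^3)$. Hence $\|1-K_m\|\to0$, which proves the claim. We also note that $K_m(u)\to1$ at every point of the sector where $|B(u)|\le1$.

\emph{The angle $\pi/\eta$ is good.} We use that $|\zeta_{\eta_0}(u)|>1$ for small $|u|$ whenever $\eta_0\arg u\in(\pi/2,\pi)$. If $\beta<2/3$, choose $\eta_0$ strictly between $\max(\gamma,1/2)$ and $2/3$. Then $\zeta_{\eta_0}\in\cP$, and $\pi/\eta$ is good.

Now let $\beta\ge2/3$. For large $n$, the transform $Z=(1+v\tan(3\pi/n))^{-n}$ takes the negative value $-z_n=-\cos^n(3\pi/n)$ at $v=\pm\ii$. Hence
\[
B=\frac{z_n+Z}{(z_n+1)(1+v^2)}\in\cP.
\]
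At $v=2\ii/3$ this tends to $9/5$ as $n\to\infty$, so $\pi/\beta$ is good. Let $K_m$ be the transforms constructed above for the index $\beta$. If $\pi/\eta$ were not good for some $\eta\in[\gamma,1)$, then $K_m\to1$ and $|\zeta_\beta K_m|\le1$ on the ray $\arg u=\pi/\eta$. This would give $|\zeta_\beta|\le1$ on that ray, although $\beta\pi/\eta\in(\pi/2,\pi)$.
\end{proof}

\begin{lemma}\label{lem:closure}
If $\mu$ is regular, then $J_\rho\in\overline\cC$.
\end{lemma}

\begin{proof}
We say that a function $J$ has \emph{profile} $\ell_J$ if $J(u)=\int_0^\infty(1-e^{-ut})\ell_J(t)\dd t/t$. The profile of $u^\eta$ is $h_\eta(t)=\eta t^{-\eta}/\Gamma_\eta$. That of $J_\rho$ is $\ell_\mu$. By \eqref{eq:large} and the bounded support of $\rho$,
\begin{equation}\label{eq:target}
\ell_\mu=A\,h_\alpha-B\,h_\beta+O(t^{-\gamma'}),\qquad t\to\infty,
\end{equation}
with constants $A,B>0$. Suppose that $J$ is real on $(0,\infty)$, analytic on $|\arg u|\le\pi$, and $O(|u|^\alpha)$ throughout that sector. Then Cauchy's formula for $J(u)/u$ gives the usual Stieltjes inversion
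\begin{equation}\label{eq:inv}
\ell_J(t)=\frac t\pi\int_0^\infty e^{-tx}\,\im J(xe^{\ii\pi})\dd x.
\end{equation}

\emph{Step 1: lighter tails.} For $\eta\in(\gamma',1)$, Lemma \ref{lem:products} gives $1-(1+u^\eta/n)^{-n}\in\overline\cC$. As $n\to\infty$ and $\eta\uparrow1$, these functions converge uniformly to $1-e^{-u}$, and they are at most $u^{\gamma'}$ for $u\le1$. So they converge in $\cV$. By \eqref{eq:mix}, $\overline\cC$ contains every function with a profile $\ell_J\ge0$ such that $\int\max(1,t^\gamma)\ell_J(t)\dd t/t<\infty$.

\emph{Step 2: two building blocks.} Let $M$ be the smallest power of two that exceeds $k$, and put
\[
E_0=1-\prod_{i\ge0:\,2^i\le k}\frac1{1+v^{2^i}}=v-\frac{v^M}{1+v+\dots+v^{M-1}}.
\]
Next, for an integer $n$, determine $c_1,\dots,c_{k-1}$ recursively by
\[
n\sum_{i=1}^{k-1}\log\Bigl(1+\frac{c_iv^i}n\Bigr)=\sum_{i=1}^{k-1}\frac{v^i}i+O(v^k).
\]
As $n\to\infty$, we have $c_i\to1/i$, and the coefficient of $v^k$ on the left tends to zero. We compare with $-\log(1-v)=\sum_{i\ge1}v^i/i$ and fix a large $n$. Then all $c_i$ are positive, and
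\[
E_1:=1-\prod_{i=1}^{k-1}\Bigl(1+\frac{c_iv^i}n\Bigr)^{-n}=v-dv^k+O(v^{k+1})\qquad\text{with }d>0.
\]
This is the term that Lemma \ref{lem:sign} rules out for non-integer ratios. By Lemma \ref{lem:products}, $E_0,E_1\in\overline\cC$. By \eqref{eq:inv}, both profiles are $O(\min(t^\alpha,t^{-\alpha}))$, and
\begin{equation}\label{eq:E1}
\ell_{E_1}=h_\alpha-d\,h_\beta+O(t^{-\gamma'}),\qquad t\ge1.
\end{equation}

\emph{Step 3: a block whose profile stays below $h_\alpha$.} Put $\chi=\gamma'-\alpha$. Let $m$ be the law of $Pe^Y$, where $\Prob(P>x)=x^{-\chi}$ for $x\ge1$, and $Y$ is an independent centred normal variable with variance $\sigma^2$ and density $\phi_\sigma$. By \eqref{eq:mix},
\[
E_2(u):=\int c^{-\alpha}E_0(cu)\,m(\dd c)
\]
belongs to $\overline\cC$, and its profile is $O(t^\alpha)$. We claim that, for large $\sigma$,
\begin{equation}\label{eq:E2}
h_\alpha(t)-\ell_{E_2}(t)\asymp\min(t^{-\alpha},t^{-\gamma'}).
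\end{equation}
Indeed, $1-u^{-\alpha}E_0(u)\asymp\min(1,u^{(M-1)\alpha})$ and $(M-1)\alpha\ge\beta>\chi$. Integrating over $P$ first, we therefore find
\[
H(u):=u^\alpha-E_2(u)=u^\alpha\int g(\log u+y)\phi_\sigma(y)\dd y,
\]
where $g$ does not depend on $\sigma$ and $g(y)\asymp g_0(y):=\min(1,e^{\chi y})$. The analytic continuation of $H$ is
\[
H(xe^{\ii\varphi})=x^\alpha e^{\varphi^2/(2\sigma^2)}\int e^{\ii\varphi(\alpha+y/\sigma^2)}g(\log x+y)\phi_\sigma(y)\dd y.
\]
The function $g_0(y)$ is non-decreasing and $g_0(y)e^{-\chi y}$ is non-increasing. So the law with density proportional to $g_0(\log x+y)\phi_\sigma(y)$ lies stochastically between the normal laws with variance $\sigma^2$ and means $0$ and $\chi\sigma^2$. Replacing $g_0$ by $g$ changes probabilities by at most a constant factor. Under the resulting law, $\alpha+y/\sigma^2$ lies in $[\alpha/2,(1+\gamma')/2]$ with probability tending to one as $\sigma\to\infty$, uniformly in $x$. On this interval $\sin(\pi\,\cdot)$ has a positive lower bound. For a fixed large $\sigma$ we obtain $\im H(xe^{\ii\pi})\asymp\min(x^\alpha,x^{\gamma'})$, and \eqref{eq:inv} gives \eqref{eq:E2}.

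\emph{Step 4: splitting off the tail.} For large $\tau$, let $\varepsilon=(B/d)\tau^{\alpha-\beta}<A/2$ and
\[
Q(u)=(A-\varepsilon)\tau^{-\alpha}E_2(\tau u)+\varepsilon\tau^{-\alpha}E_1(\tau u),
\]
so that $Q\in\overline\cC$. We show that $\ell_\mu\ge\ell_Q$. The positive constants $C_1,C_2$ below do not depend on $\tau$.

For $t\ge\tau$, the terms with $h_\alpha$ and $h_\beta$ in \eqref{eq:target}, \eqref{eq:E1} and \eqref{eq:E2} cancel. This leaves $\ell_\mu-\ell_Q=O(t^{-\gamma'})$ for fixed $\tau$, and
\[
\ell_\mu(t)-\ell_Q(t)\ge\bigl((C_1-C_2\varepsilon)\tau^{\gamma'-\alpha}-C_2\bigr)t^{-\gamma'}.
\]
For $1\le t\le\tau$, we get from \eqref{eq:target}, \eqref{eq:E2} and $\ell_{E_1}\lesssim t^{-\alpha}$ that
\[
\ell_\mu(t)-\ell_Q(t)\ge\bigl(C_1-C_2\varepsilon-C_2t^{\alpha-\beta}\bigr)t^{-\alpha}.
\]
Hence there is $t_0$ such that $\ell_\mu\ge\ell_Q$ on $[t_0,\infty)$ for all large $\tau$. On $(0,t_0]$ we have $\ell_Q(t)\le C_2\tau^{-2\alpha}t^\alpha$ and $\ell_\mu(t)\gtrsim t^\alpha$, so the inequality also holds there for large $\tau$. By Step 1, $J_\rho-Q\in\overline\cC$, and therefore $J_\rho\in\overline\cC$.
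\end{proof}

\subsection{Deconvolution}
We use the Mellin transform $\tilde J(s)=\int_0^\infty J(u)u^{-s-1}\dd u$ and the standard correspondence between expansions and poles; see \citet{FGD}. For $0<\re s<\alpha$, integration over $u$ and the substitution $q=r^\xi$ in a beta integral give
\begin{align}
\tilde j(s)&=-\Gamma(-s)\int_0^\infty\bigl((r^{1/\alpha}+r^{1/\beta})^s-r^{s/\beta}\bigr)\frac{\dd r}{r^2}\notag\\
&=-\frac1\xi\,\Gamma\Bigl(\frac{s-\beta}{k-1}\Bigr)\Gamma\Bigl(\frac{k(\alpha-s)}{k-1}\Bigr).\label{eq:mellin}
\end{align}
Thus $1/\tilde j$ is entire, vanishes at $\alpha$ and $\beta$, and is positive at $0$ and at $\gamma\in(\beta,\gamma_*)$. By Stirling's formula it is $O((1+|s|)^Ce^{\theta|\im s|})$ in vertical strips, which explains the choice of $\theta$. If $\rho$ is a possibly signed measure with $\int c^{\alpha/2}|\rho|(\dd c)<\infty$, then $\tilde J_\rho=\tilde j\,\hat\rho$ on the line $\re s=\alpha/2$.

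\begin{lemma}\label{lem:deconv}
Let $\rho$ belong to a regular $\mu$. There are non-negative measures $\rho_n$ with $J_{\rho_n}\in\cC$ such that $\int f\dd\rho_n\to\int f\dd\rho$ for all continuous $f$ with $|f(c)|\lesssim c^\alpha+c^\beta$.
\end{lemma}

\begin{proof}
Put $\omega(c)=\min(1,c^{-\gamma})$. Let $\cW$ be the space of continuous functions $r$ on $(0,\infty)$ for which $r/\omega$ has finite limits at $0$ and $\infty$, with the norm $\sup|r|/\omega$. Convergence in $\cW$ implies convergence of $\int f(c)r(c)\dd c/c$ for the functions $f$ in the statement. The map $x\mapsto r(\cdot/x)$ is continuous into $\cW$, with norm $O(\max(1,x^\gamma))$.

\emph{Step 1: signed solutions.} We show that each $J\in\cC$ has the form $J(u)=\int j(cu)r_J(c)\dd c/c$ with $r_J\in\cW$. By \eqref{eq:gmml}, $J$ is meromorphic in $\log u$ and has no poles for small or large $|u|$. So it has none in a sector $|\arg u|\le\theta'$ with $\theta'>\theta$. Uniformly in this sector, $J=J(\infty)+O(|u|^{-\alpha})$ at infinity, and the expansion at zero holds with remainder $O(|u|^{\gamma+2\varepsilon})$ for some $\varepsilon\in(0,\alpha)$. Hence $\tilde J$ extends to $-\varepsilon\le\re s\le\gamma+\varepsilon$, with at most simple poles at $0,\alpha,\beta,\gamma$. The principal parts at $0$ and $\gamma$ are $J(\infty)/s$ and $e(J)/(\gamma-s)$. Rotating the ray of integration to $\arg u=\pm\theta'$ gives $\tilde J(s)=O(e^{-\theta'|\im s|})$ for $|\im s|\ge1$. The quotient $\tilde J/\tilde j$ therefore decays exponentially in the strip, and has poles at most at $0$ and $\gamma$. By Mellin inversion, the function
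\[
r_J(c)=\frac1{2\pi\ii}\int_{\re s=\alpha/2}c^{-s}\,\frac{\tilde J(s)}{\tilde j(s)}\dd s
\]
represents $J$. Moving the line to $\re s=-\varepsilon$ and to $\re s=\gamma+\varepsilon$ shows that $r_J\in\cW$.

\emph{Step 2: smoothing makes the inversion continuous.} Fix $\sigma>0$, and let $m_\sigma$ be the lognormal law with moments $e^{\sigma^2s^2/2}$. Define the real kernel
\[
K(x)=\frac1{2\pi\ii}\int x^{-s}\,\frac{e^{\sigma^2s^2/2}}{\tilde j(s)}\dd s,
\]
where any vertical line may be used. It decays faster than every power at $0$ and $\infty$, and $\int x^sK(x)\dd x/x=e^{\sigma^2s^2/2}/\tilde j(s)$. In particular, it annihilates $x^\alpha$ and $x^\beta$. It follows that
\[
(RJ)(c)=\int_0^\infty J(x/c)K(x)\frac{\dd x}x
\]
defines a bounded linear map $R:\cV\to\cW$, and that
\begin{equation}\label{eq:ends}
\lim_{c\downarrow0}RJ(c)=\frac{J(\infty)}{\tilde j(0)},\qquad\lim_{c\to\infty}c^\gamma RJ(c)=\frac{e^{\sigma^2\gamma^2/2}\,e(J)}{\tilde j(\gamma)}.
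\end{equation}
Comparing Mellin transforms on $\re s=\alpha/2$, we see that $RJ_\rho(c)\dd c/c$ is the multiplicative convolution of $\rho$ and $m_\sigma$. In the same way,
\begin{equation}\label{eq:RJ}
RJ=\int r_J(\cdot/x)\,m_\sigma(\dd x),\qquad J\in\cC.
\end{equation}

\emph{Step 3: positivity.} The function $RJ_\rho$ is strictly positive. It has a positive limit at zero, because $J_\rho(\infty)=N_\mu(0+)>0$. The function $E=1-\zeta_\gamma$ lies in $\overline\cC$ by Lemma \ref{lem:products}, and $e(E)=1$. By \eqref{eq:ends}, $RE\gtrsim\omega$ near infinity. For every sufficiently small $\eta>0$ we thus have $R(J_\rho+\eta E)\gtrsim\omega$ on $(0,\infty)$. The condition $r\gtrsim\omega$ is open in $\cW$. By Lemma \ref{lem:closure}, there is therefore $J\in\cC$ such that $RJ\gtrsim\omega$, with $RJ$ as close to $RJ_\rho$ in $\cW$ as we wish.

The integral \eqref{eq:RJ} is a limit in $\cW$ of finite sums $r=\sum_ih_i\,r_J(\cdot/x_i)$ with $h_i\ge0$. A sufficiently close sum is positive. The measure $\rho'(\dd c)=r(c)\dd c/c$ is then non-negative, and $J_{\rho'}=\sum_ih_iJ(x_i\,\cdot)\in\cC$. In this way we approximate the convolution of $\rho$ and $m_\sigma$ in the required sense. Finally, let $\sigma\downarrow0$.
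\end{proof}

\subsection{The attainable dependence structures}
We can now give the converse of Theorem \ref{th:non} in a sharp form.

\begin{theorem}\label{th:int}
Let $0<\alpha<\beta=k\alpha<1$ with an integer $k\ge2$.

{\rm(i)} If a wide-sense GMML pair of finite order with marginal indices $\alpha,\beta$ has an exponent measure $\mu$, then $t\mapsto\mu(x_2\le t<x_1+x_2)$ is non-increasing.

{\rm(ii)} Every $\mu\in\cM$ with this property is a limit of exponent measures of wide-sense GMML pairs of finite type with Mittag--Leffler marginals of indices $\alpha,\beta$.

{\rm(iii)} In particular, there are tail-dependent pairs of the kind described in {\rm(ii)}.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:critical} and \eqref{eq:psidiag}, $u\int_0^\infty e^{-ut}N_\mu(t)\dd t$ is a Bernstein function. It has no constant or linear term, since it is $O(u^\alpha)$ on $(0,\infty)$. By uniqueness of Laplace transforms, the continuous function $N_\mu$ is the tail of its L\'evy measure.

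(ii) By Lemma \ref{lem:regular} we may assume that $\mu$ is regular. Take $\rho_n$ from Lemma \ref{lem:deconv} and divide it by $\hat\rho_n(\alpha)$, which tends to one. For large $n$ the $\beta$-moment is smaller than one. We obtain elements of $\cM$ with $a=0$, which converge to $\mu$ by \eqref{eq:Lambda}. For each of them $J_{\rho_n}=\kappa(1-G)$ with a GMML transform $G$. By changing $\kappa$ we may assume that $G$ has no atom at zero. Then \eqref{eq:psidiag} shows that the hypotheses of Lemma \ref{lem:feedback} hold, and that lemma provides the vectors.

(iii) Let $c_0=k^{1/(\beta-\alpha)}$ and $\rho(\dd c)=\alpha c_0^{-\alpha}\dd c/c$ on $(0,c_0]$. Then $\hat\rho(\alpha)=\hat\rho(\beta)=1$, and $N_\mu(t)=\alpha c_0^{-\alpha}\int_{t/c_0}^\infty N(x)\dd x/x$ is decreasing. By \eqref{eq:Lambda}, $\lambda_\mu$ equals
\begin{equation}\label{eq:lk}
\lambda_k:=1-\Bigl(1-\frac1k\Bigr)k^{-1/(k-1)}>0.
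\end{equation}
Now apply (ii).
\end{proof}

\begin{corollary}\label{cor:graph}
Let $\alpha_1,\dots,\alpha_d\in(0,1)$, and let a graph on $\{1,\dots,d\}$ be given. The following are equivalent.

{\rm(a)} There is a wide-sense GMML vector of finite order with marginal indices $\alpha_1,\dots,\alpha_d$ whose tail-dependent pairs are exactly the edges of the graph.

{\rm(b)} For every edge $\{i,i'\}$, one of $\alpha_i,\alpha_{i'}$ is an integer multiple of the other.

\noindent In that case the vector can be chosen of finite type, with MML marginals, and with all other pairs tail independent.
\end{corollary}

\begin{proof}
Theorem \ref{th:non} shows that (a) implies (b). Assume (b). For each edge take a pair from Theorem \ref{th:int}(iii), or two equal Mittag--Leffler variables if the indices agree. For each vertex take a Mittag--Leffler variable of the corresponding index. Place these in their coordinates and add them independently. The sum is of finite type and has MML marginals, by closure under convolution. Its transform is a product of factors $1/(1+\psi)$ with homogeneous $\psi$. As in Lemma \ref{lem:feedback}, its exponent measure is, up to marginal scaling, the sum of the corresponding L\'evy measures. This sum charges $\{x_i>0,x_{i'}>0\}$ exactly when $\{i,i'\}$ is an edge.
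\end{proof}

\section{Examples and other sojourn distributions}\label{sec:ex}

The proof of Theorem \ref{th:int} gives no bound on the number of phases. In some cases two phases suffice.

\begin{example}[A tail-dependent pair with two phases]
Let $0<\alpha\le1/4$, and put $x=u_1^\alpha$ and $y=u_2^{2\alpha}$. We claim that
\begin{equation}\label{eq:example}
L(u_1,u_2)=\frac{x+y}{x+y+x^2+xy+y^2}=\frac1{1+\psi(u_1,u_2)},\qquad\psi=y+\frac{x^2}{x+y},
\end{equation}
is the Laplace transform of a tail-dependent pair with standard Mittag--Leffler marginals of indices $\alpha$ and $2\alpha$.

First let $\alpha=1/4$. The function $J(u)=\psi(u,u)-u^{2\alpha}=u^\alpha/(1+u^\alpha)$ has $\tilde J(s)=4\Gamma(4s)\Gamma(1-4s)$. By \eqref{eq:mellin} and the multiplication formula for the gamma function,
\[
\frac{\tilde J(s)}{\tilde j(s)}=C\,16^s\,\Gamma(s)\,\Gamma(s+\tfrac14)\,\Gamma(s+\tfrac34)\,\Gamma(2-2s),\qquad C>0.
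\]
On $0<\re s<1$, each factor is the moment function of a positive measure. So the product equals $\hat\rho(s)$ for some $\rho\ge0$, and $J=J_\rho$. Comparing the residues of $\tilde J$ and $\tilde j$ at $\beta=1/2$ gives $\hat\rho(\beta)=1/\Gamma_\beta$. The Laplace exponent of $\int\mu_c\,\rho(\dd c)$ thus agrees with $\psi$ on the diagonal, and by homogeneity everywhere. For $\alpha<1/4$, replace $u_i$ by $u_i^{4\alpha}$. This amounts to subordinating each coordinate with an independent stable subordinator, as in \citet[Theorem 6]{ABB21}. Since $\psi\ne x+y$, the exponent measure charges the open quadrant, and the claim follows.

For $w_1,w_2>0$ put $g=w_1^\alpha/w_2^{2\alpha}$ and $h=w_2^{-2\alpha}$. By \eqref{eq:example}, the portfolio $w_1X_1+w_2X_2$ is GMML with
\[
(\gamma_1,\gamma_2)=(2\alpha,\alpha),\qquad\vect\pi=(1,0),\qquad\mat T=\begin{pmatrix}-h-g^2&g^2\\ g&-g\end{pmatrix}.
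\]
\end{example}

\begin{example}[The strongest attainable tail dependence]
Let $k\ge2$ be an integer and $\beta=k\alpha<1$. Let $\lambda^*$ be the supremum of $\lambda_\mu$ over the exponent measures of finite-order pairs with indices $\alpha,\beta$. By Theorem \ref{th:int}, it is the maximum of $\lambda_\mu$ over the compact set $\cMd$. By \eqref{eq:Lambda}, $\lambda_\mu=1$ only if $\rho$ is the unit mass at $1$. In that case $N_\mu=N$, which is positive with $N(0+)=0$ and hence not non-increasing. Together with \eqref{eq:lk}, this gives
\[
\lambda_k\le\lambda^*<1.
\]
For instance, $\lambda_2=3/4$ and $\lambda_3\approx0.615$.

For an explicit upper bound, take $\mu\in\cMd$, $\varepsilon\in(0,1)$ and $t=\varepsilon^{1/(k-1)}$, so that $(\varepsilon t)^{-\alpha}=t^{-\beta}$. Then
\[
N_\mu(t)\le\mu(x_1>\varepsilon t,\,x_2\le t)+\mu\bigl((1-\varepsilon)t<x_2\le t\bigr)=t^{-\beta}\bigl((1-\varepsilon)^{-\beta}-\lambda_\mu\bigr).
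\]
On the other hand, monotonicity gives $N_\mu(t)\ge\max_{x\ge1}(x^{-\alpha}-x^{-\beta})=1-\lambda_k$. Hence
\[
\lambda^*\le(1-\varepsilon)^{-\beta}-(1-\lambda_k)\,\varepsilon^{\beta/(k-1)}.
\]
With $\varepsilon=1/2$ we see that $\lambda^*\to\lambda_k$ as $\alpha\downarrow0$ for fixed $k$. With $\varepsilon=1/k$ we obtain $\lambda^*\asymp(\log k)/k$, uniformly in $\alpha<1/k$.
\end{example}

One may hope to avoid these restrictions by using other sojourn distributions. Let $\mathcal S$ be a finite set of laws on $(0,\infty)$. We assume that for each of their Laplace transforms $f$, the function $1-f$ is regularly varying at zero with an index in $(0,1]$. This covers all laws with a finite mean and all laws with a regularly varying tail of index in $(0,1)$.

\begin{definition}
A vector $\vect X$ is \emph{semi-Markov of finite order} if there are such a set $\mathcal S$ and an integer $p$ with the following property. For each non-zero $\vect w\ge\vect0$, the variable $\langle\vect w,\vect X\rangle$ is distributed as the absorption time of a semi-Markov process with at most $p$ transient states, whose sojourn law depends only on the current state and is a rescaled member of $\mathcal S$.
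\end{definition}

\begin{theorem}\label{th:semi}
Let $0<\alpha<\beta<1$ and $\xi=1/\alpha-1/\beta$. Let $\mathcal A\subset\cM$ be the set of exponent measures of pairs that are semi-Markov of finite order.

{\rm(i)} If $\xi<1$, then $\mathcal A$ contains only the measure concentrated on the axes.

{\rm(ii)} If $\xi=1$, then $\mathcal A$ is dense in $\cM$.

{\rm(iii)} If $\xi>1$, then the closure of $\mathcal A$ is $\cMd$. This is a proper subset of $\cM$ which contains tail-dependent measures.
\end{theorem}

\begin{proof}
Let $\mu\in\mathcal A$ and $Y_n=n^{-1/\alpha}X_1+n^{-1/\beta}X_2$. Along a subsequence, the representations of $Y_n$ have the same states, with sojourn transforms $f_i(c_{i,n}u)$, where $f_i$ is fixed and $c_{i,n}$ converges in $[0,\infty]$. Let $V_n$ be the event that a state with $\lim_nc_{i,n}>0$ is visited. The first such sojourn shows that $n\Prob(V_n)\lesssim\psi_n(1)$. Hence the Bernstein functions $n\E[1-e^{-uY_n};V_n]$ are bounded uniformly in $u$ and $n$.

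For the other states put $h_{i,n}=1/f_i(c_{i,n})-1$, and define $z_{i,n}$ by
\[
f_i(c_{i,n}u)=\frac1{1+h_{i,n}z_{i,n}(u)}.
\]
Then $z_{i,n}(1)=1$ and $z_{i,n}(u)\to u^{\gamma_i}$, where $\gamma_i$ is the index of $1-f_i$. Let $W_i$ be the time spent in state $i$ when its sojourns are replaced by exponential variables with mean $h_{i,n}$. Then
\[
n\E[1-e^{-uY_n};V_n^c]=n\E\Bigl[1-\exp\Bigl(-\sum_iz_{i,n}(u)W_i\Bigr);V_n^c\Bigr].
\]
On $V_n^c$, the variable $|\vect W|$ has a defective phase-type law with at most $p$ phases. So Lemma \ref{lem:limit} applies to $\nu_n=n\Prob(\vect W\in\cdot\,;V_n^c)$. We conclude that
\[
\psi_\mu(u,u)=\sum_ib_iu^{\gamma_i}+K(u),
\]
with $b_i\ge0$ and a bounded Bernstein function $K$.

The left side is $O(u^\alpha)$ at zero, so $b_i>0$ implies $\gamma_i\ge\alpha$. We have $j(u)\le\Gamma_\alpha u^\alpha$, and $j(u)\asymp u^{\beta(1-\xi)}$ at infinity by \eqref{eq:small}. Dominated convergence gives $J_\rho(u)=o(u^\alpha)$ as $u\to\infty$. Comparison with \eqref{eq:psidiag} now shows that $\sum_ib_iu^{\gamma_i}=\Gamma_\beta u^\beta+a\Gamma_\alpha u^\alpha$. Thus $J_\rho=K$ is a bounded Bernstein function, and in particular $\mu\in\cMd$.

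(i) For $\xi<1$ we have $j(u)\to\infty$. By Fatou's lemma, $J_\rho$ can only be bounded if $\rho=0$. This measure is attained by independent Mittag--Leffler variables.

(ii) For $\xi=1$ we have $k=1+\beta$. Then $\ell\ge0$ by \eqref{eq:N} and Bernoulli's inequality, so $\cMd=\cM$. Moreover, $N(0+)=\beta$. Given $\mu\in\cM$, take $\rho_1$ and $a_1$ as in the proof of Lemma \ref{lem:regular}, and add an atom of size $a_1\varepsilon^{-\alpha}$ at $\varepsilon$. For small $\varepsilon$ this gives approximating measures to which Lemma \ref{lem:feedback} applies. We let $\mathcal S$ consist of the laws with transforms $\zeta_\alpha$, $\zeta_\beta$ and $G$, noting that $\kappa(1-G(u))\sim\Gamma_\alpha u^\alpha$ at zero.

(iii) By Lemmas \ref{lem:regular} and \ref{lem:feedback}, with $\mathcal S$ as in (ii), the set $\mathcal A$ is dense in the closed set $\cMd$. The measure $\mu_1$ is not in $\cMd$, because $N(0+)=0$. The tail-dependent measure in the proof of Theorem \ref{th:int}(iii) belongs to $\cMd$ for every real $k>1$.
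\end{proof}

\section{Conclusion}\label{sec:concl}

For wide-sense GMML vectors of finite order with marginal indices in $(0,1)$, the pairs that can be tail dependent are exactly those in which one index is an integer multiple of the other. For unequal indices with an integer ratio, the attainable bivariate exponent measures are dense in $\cMd$. For non-integer ratios, the absence of tail dependence in the model of \citet{ABB21} is thus shared by all finite-order vectors. When $0<1/\alpha-1/\beta<1$, it extends to all semi-Markov pairs of finite order that have an exponent measure. This last case includes any two distinct indices in $[1/2,1)$.

Some questions remain open. We have not decided whether a wide-sense GMML pair of infinite order can be tail dependent for a non-integer ratio; Theorem \ref{th:non} only shows that the number of phases of $wX_1+X_2$ would have to tend to infinity as $w\downarrow0$. In dimension three and higher, Corollary \ref{cor:graph} settles which pairs can be tail dependent, but not which joint exponent measures occur. For applications it would also be useful to know how many phases are needed to reach a prescribed tail dependence coefficient.

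\end{document}
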